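# EXACT RECOVERY BY DATA-DRIVEN TIGHT FRAME CONSTRUCTION FROM RANDOM SPARSE PATCHES WITH IMPULSIVE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithm of Chen and Wu learns a tight frame from data with impulsive noise, and it is known to converge to a stationary point. This does not say which frame is learned. We identify the limit for $N$ independent random patches of $n$ pixels, where $N$ may be as small as a constant multiple of $n$. The true frame is assumed to be delocalized, as most orthogonal matrices are. A sufficiently small constant fraction of the coefficients is non-zero, with moduli in a fixed positive range. Impulses of arbitrary value may occur at random positions at any fixed rate below $1/2$, and this bound is optimal. Suppose that the initial frame lies within a small multiple of $n^{-1/2}$ of the true one, and that the initial coefficients are computed by linear programming. Then, with high probability, the algorithm with a large fixed penalty $\tau$ converges to within $O(n/\tau)$ of the truth, whatever the size of the impulses. With a slowly increasing penalty it converges linearly to the exact frame, coefficients and noise. For bounded independent noise of known law, known coefficient variance and polynomially many patches, the initial frame can be computed from the data.

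*Mathematics subject classification:* 68U10, 94A08, 90C26.

*Key words:* Tight frame, Impulsive noise, Data-driven, Exact recovery, Convergence analysis.

## 1. Introduction

A frame that is fitted to an image often represents it more sparsely than a fixed one. Cai, Ji, Shen and Ye [4] learned such frames by alternating a hard thresholding with a singular value decomposition, and Bao, Ji and Shen [2] gave a convergent proximal variant. Chen and Wu [8] added a third variable, penalized in the $L_1$ norm, to absorb impulsive noise. Their main theorem [8, Theorem 4.2] states that the iterates converge to a stationary point of the model.

That theorem leaves open whether the algorithm finds the right frame, how much noise it tolerates, and how many steps it needs. The theory of Attouch, Bolte and Svaiter [1], on which it rests, also ends at stationarity. So do its recent extensions to vanishing smoothing parameters by Xu, Li and Pong [21] and Tao [18]. Even local optimality would not settle the matter, since every orthogonal matrix is the frame of some local minimizer (Proposition 3.1).

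Results that identify the limit are known in neighbouring settings. Without impulses, Ravishankar, Ma and Needell [16] and Liang, Zhang, Fattahi and Zhang [13] proved local linear convergence of the two-block iteration to the generating frame. Gribonval, Jenatton and Bach [10] found a local minimizer near the true dictionary when some samples are outliers. Zhai, Mehta, Zhou and Ma [22] studied an $\ell_4$ objective under random sparse corruptions. Exact correction of a constant fraction of gross errors is possible if the dictionary is known [12, 20], or if the clean matrix has low rank [5]; see [14] for a recent alternating method in the second case. Here the frame is unknown, the clean matrix has full rank, and every patch is corrupted. We know of no earlier exact recovery theorem in this situation.

In this paper we strengthen the conclusion of [8, Theorem 4.2] under a random model for the data. With high probability, from a suitable initial point, the following statements hold.

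- With a large fixed penalty $\tau$, the iteration of [8] converges to within $O(n/\tau)$ of the true frame, coefficients and noise. The proximal parameters may vanish.
- With a slowly increasing penalty, it converges to them exactly, and reaches accuracy $\delta$ in $O(n\log(1/\delta))$ steps.

The bounds do not depend on the size of the impulses. They allow a number of non-zero coefficients per patch proportional to $n$, and need only $O(n)$ patches. The noise rate may be any constant below $1/2$ for arbitrary values, and any constant below $1$ for salt-and-pepper noise. The threshold $1/2$ and the order of the number of patches are optimal.

Unlike the theorem of [8], ours does not apply to all data and all initial points. The patches are independent, which excludes overlaps. The true frame must be delocalized, and the admissible sparsity depends on the noise rate. The constants are not meant for practical patch sizes. The initial frame must be close to the true one, although we show how to compute such a frame when the noise law is known and $N$ is a large power of $n$.

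Several ingredients are borrowed. The use of geometrically decreasing steps near a sharp minimum goes back to Goffin [9]. Sharpness and the sum of row norms are used for $\ell_1$ low-rank recovery in [7]. Our initial linear program is that of [12, 20], and the truncation of a dual vector follows the idea of [15]. The main new estimate is Lemma 4.3. It shows, in the $\ell_1$ norm and with no loss in the dimension, that a rotation of the frame cannot be compensated by a change of the sparse coefficients.

Section 2 recalls the model of [8]. Section 3 describes the data and the algorithm, and Section 4 proves the main theorem. Section 5 treats particular noise types, optimality and the initial frame. Section 6 concludes.

## 2. A Brief Review of the $L_1$ Data-driven Model

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The columns of a matrix $B$ are $b_j$, and $\mathcal O$ is the set of orthogonal $n\times n$ matrices. For $U\in\mathbb R^{n\times n}$, let $\|U\|_{2,1}$ be the sum of the Euclidean norms of its *rows*. For $E\in\mathbb R^{n\times n}$, $x\in\mathbb R^n$ and $C\in\mathbb R^{n\times N}$,

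$$
\begin{gathered}
\|U\|\le\|U\|_{2,1}\le\sqrt n\,\|U\|,\qquad \|UE\|_{2,1}\le\|U\|_{2,1}\|E\|_2,\\
\|Ux\|_1\le\|U\|_{2,1}\|x\|,\qquad \|UC\|_1\le\sqrt N\,\|U\|_{2,1}\|C\|_2 .
\end{gathered}\tag{2.1}
$$

Let the columns of $G\in\mathbb R^{n\times N}$ be the observed patches, where $n=m^2$ for $m\times m$ patches. The model of [8] minimizes

$$
L_\tau(C,D,F)=\|F\|_1+\tau\|G-DC-F\|^2+\lambda\|C\|_0+I_{\mathcal O}(D),
$$

where $I_{\mathcal O}$ is the indicator function of $\mathcal O$. Let $T_t$ be the hard thresholding that removes the entries of modulus at most $t$, and let $\mathcal T_t$ be soft thresholding. Let $\operatorname{polar}(J)=UV^{\mathrm T}$, where $U,V$ are the orthogonal factors of a singular value decomposition of $J$. Minimizing over each block in turn, with proximal parameters $\alpha_k,\beta_k,\gamma_k$, gives

$$
\begin{aligned}
C_{k+1}&=T_{\sqrt{\lambda/(\tau+\alpha_k)}}\Big(\frac{\tau D_k^{\mathrm T}(G-F_k)+\alpha_kC_k}{\tau+\alpha_k}\Big),\\
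D_{k+1}&=\operatorname{polar}\big(\tau(G-F_k)C_{k+1}^{\mathrm T}+\beta_kD_k\big),\\
F_{k+1}&=\mathcal T_{1/(2(\tau+\gamma_k))}\Big(\frac{\tau(G-D_{k+1}C_{k+1})+\gamma_kF_k}{\tau+\gamma_k}\Big).
\end{aligned}\tag{2.2}
$$

By [8, Theorem 4.2], $Z_k=(C_k,D_k,F_k)$ converges to a stationary point of $L_\tau$ if the proximal parameters stay in a compact subset of $(0,\infty)$. Stationarity refers to the limiting sub-differential $\partial$.

We will use the following case of [1, Theorem 2.9]. Let $H$ be proper, semi-algebraic, and continuous on its closed domain. Suppose that a bounded sequence in this domain satisfies

$$
H(Z_{k+1})+a\|Z_{k+1}-Z_k\|^2\le H(Z_k),\qquad \operatorname{dist}(0,\partial H(Z_{k+1}))\le a'\|Z_{k+1}-Z_k\|\tag{2.3}
$$

with $a,a'>0$. Then it converges to a stationary point of $H$.

## 3. The Data Model and Algorithm

### 3.1. The data model

We assume that $G=\bar X+\bar F$ and $\bar X=\bar D\bar C$, with the following three properties.

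**M1 (Frame).** The matrix $\bar D\in\mathcal O$ satisfies, for some $\kappa\in(0,1]$,

$$
\|b\|_1+\|\bar Db\|_1\ge\kappa\sqrt n\,\|b\|\quad(b\in\mathbb R^n),\qquad \sum_l\bar D_{li}^4\le\frac1{\kappa n}\quad(1\le i\le n).
$$

**M2 (Coefficients).** The entries of $\bar C$ are independent, identically distributed and symmetric. Each is non-zero with probability $\theta$, and then has modulus in $[1,M]$.

**M3 (Noise).** Given $\bar C$, each position independently receives one of the labels *clean*, *up*, *down* and *wild*. Their probabilities $p^0,p^+,p^-,p^w$ may depend on the position and on $\bar C$, and satisfy

$$
p^0-|p^+-p^-|-p^w\ge2\varepsilon>0 .
$$

The noise $\bar F$ is any matrix that is zero at clean positions, non-negative at up positions and non-positive at down positions.

Condition M1 says that sparse patches do not resemble impulses. It is of Kashin type [11]. With an absolute constant $\kappa$, it holds for a proportion of $\mathcal O$ that tends to one as $n\to\infty$; see the appendix. The Haar and two-dimensional cosine bases do not satisfy it uniformly in $n$. Condition M2 is a bounded version of the usual model for dictionary learning [17]. In M3 the values of $\bar F$ are unbounded, and an adversary who knows everything else may choose them.

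Let $S$ and $S_j$ be the supports of $\bar C$ and $\bar c_j$, with coordinate projections $P_S$ and $P_{S_j}$. We measure the error of $Z=(C,D,F)$ by

$$
\operatorname{err}(Z)=\|D-\bar D\|_{2,1}+\max_j\|c_j-\bar c_j\|+N^{-1/2}\|F-\bar F\| .
$$

### 3.2. Initialization and an iterative algorithm

No statement about the learned frame can hold for all initial points.

**Proposition 3.1.** *For every $G$ and every $D\in\mathcal O$, the point $(0,D,\mathcal T_{1/(2\tau)}(G))$ is a local minimizer of $L_\tau$. It is a fixed point of (2.2) if $\lambda\tau\ge n$ and $\beta_k>0$.*

*Proof.* For $C=0$ the objective does not depend on $D\in\mathcal O$, and $F=\mathcal T_{1/(2\tau)}(G)$ minimizes it. A non-zero $C$ costs at least $\lambda$, while the other terms are continuous. This proves the first claim. The entries of $D^{\mathrm T}(G-F)$ have modulus at most $\sqrt n/(2\tau)$, so the first step of (2.2) returns zero. The other two steps then return $D$ and $F$. $\square$

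We therefore specify $C_0$ and $F_0$, which are left free in [8]. We also allow the penalty to vary.

---

**Algorithm 3.1.** Proximal alternating iteration with decoded initial coefficients

**Input:** $G$, a frame $D_0\in\mathcal O$, and parameters $\rho,\lambda,\tau_k,\alpha_k,\beta_k,\gamma_k$.

1. For each $j$, choose $\hat c_j\in\arg\min_c\ \|g_j-D_0c\|_1+\rho\|c\|_1$.
2. Set $C_0=T_{1/2}(\hat C)$ and $F_0=\mathcal T_{1/(2\tau_0)}(G-D_0C_0)$.
3. For $k=0,1,\dots$, apply (2.2) with $\tau=\tau_k$.

---

For constant $\tau_k$, Step 3 is exactly the iteration of [8].

## 4. Convergence Analysis

We first prove a deterministic theorem under three conditions, and then verify them for the data model. For a constant $\Gamma\ge1$, we call the input of Algorithm 3.1 *$\Gamma$-admissible* if, for some $\mu\ge0$,

$$
\begin{gathered}
\|D_0-\bar D\|_{2,1}\le\frac1\Gamma,\qquad \alpha_k,\beta_k,\gamma_k\in[0,\mu],\qquad \tau_0\ge\Gamma n(1+\mu),\\
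\frac{2n}{\tau_0}\le\lambda\le\frac{\tau_0}5,\qquad 1\le\frac{\tau_{k+1}}{\tau_k}\le1+\frac1{\Gamma n}.
\end{gathered}\tag{4.1}
$$

The first requirement holds if $\|D_0-\bar D\|\le1/(\Gamma\sqrt n)$.

**Theorem 4.1.** *Let $G=\bar D\bar C+\bar F$ with $\bar D\in\mathcal O$ and $N\ge n$. Suppose that the following conditions hold with $K\ge1$ and $\rho>0$.*

**H1 (Size condition).** *The non-zero entries of $\bar C$ have modulus at least $1$, its columns have norm at most $K\sqrt n$, and its $n$ singular values lie in $[\sqrt N/K,K\sqrt N]$.*

**H2 (Sharpness condition).** *For all skew-symmetric $A$ and all $B$ supported in $S$,*

$$
\|\bar F-\bar D(A\bar C+B)\|_1\ge\|\bar F\|_1+\frac1K\Big(N\|\bar DA\|_{2,1}+\sqrt n\sum_j\|b_j\|\Big).
$$

**H3 (Decoding condition).** *For all $j$ and all $c\in\mathbb R^n$,*

$$
\|g_j-\bar Dc\|_1+\rho\|c\|_1\ge\|\bar f_j\|_1+\rho\|\bar c_j\|_1+\frac{\sqrt n}K\|c-\bar c_j\| .
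$$

*Then there is $\Gamma$, depending only on $K$, such that for every $\Gamma$-admissible input and every $k$, the matrix $C_k$ has support $S$ and*

$$
\operatorname{err}(Z_k)\le\Gamma\max\Big\{1-\frac1\Gamma\sum_{i<k}\frac1{\tau_i},\ \frac n{\tau_k}\Big\}.\tag{4.2}
$$

*If $\tau_k\equiv\tau$, then $Z_k$ also converges to a stationary point of $L_\tau$.*

Condition H2 concerns infinitesimal rotations. The first lemma passes to finite ones.

**Lemma 4.1.**

1. *Let $D,D'\in\mathcal O$ and $\delta=\|D'-D\|_{2,1}$. The skew-symmetric part $A$ of $D^{\mathrm T}D'$ satisfies $\|A\|\le\delta$ and $\|DA-(D'-D)\|_{2,1}\le\delta^2/2$.*
2. *Assume H1 and H2. Let $D\in\mathcal O$ with $\delta=\|D-\bar D\|_{2,1}\le1/(3K^2)$, and let $B=C-\bar C$ be supported in $S$. Then*

$$
\|G-DC\|_1-\|\bar F\|_1\ge\frac{N\delta}{2K},\qquad
\|g_j-Dc_j\|_1-\|\bar f_j\|_1\ge\sqrt n\Big(\frac{\|b_j\|}{2K}-K\delta\Big).
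$$

*Proof.* For Part 1, let $E=D^{\mathrm T}D'-I$, so that $\|A\|\le\|E\|\le\delta$. Orthogonality gives $E+E^{\mathrm T}=-EE^{\mathrm T}$. Hence $DA-(D'-D)=(D'-D)E^{\mathrm T}/2$, and (2.1) applies.

For Part 2, let $A$ be the skew-symmetric part of $\bar D^{\mathrm T}D$, and put $d=N\delta+\sqrt n\sum_j\|b_j\|$. We have

$$
DC-\bar X-\bar D(A\bar C+B)=(D-\bar D-\bar DA)\bar C+(D-\bar D)B .
$$

By Part 1 and (2.1), this matrix has $\ell_1$ norm at most $K\delta d$, and $\|\bar DA\|_{2,1}\ge(1-\delta/2)\delta$. So H2 gives

$$
\|G-DC\|_1-\|\bar F\|_1\ge(1-\delta/2)\frac dK-K\delta d\ge\frac d{2K}.
$$

For a single patch, apply H2 with $A=0$ and one column of $B$, and use $\|(D-\bar D)c_j\|_1\le\delta(K\sqrt n+\|b_j\|)$. $\square$

*Proof of Theorem 4.1.* In this proof the constants implied by $\lesssim$ and $\gtrsim$ depend only on $K$. Put $K_1=144K^3$. We use three constants $e_0,\zeta,\nu\in(0,1/4]$, each sufficiently small in terms of $K$, and we choose $\Gamma$ last. Define

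$$
e_k=\max\Big\{e_0-\nu\sum_{i<k}\frac1{\tau_i},\ \frac{100n}{\tau_k}\Big\}.
$$

For large $\Gamma$, (4.1) makes this consistent at $k=0$ and gives

$$
100n\Big(\frac1{\tau_k}-\frac1{\tau_{k+1}}\Big)\le\frac\nu{\tau_k},\qquad 0\le e_k-e_{k+1}\le\frac\nu{\tau_k}\le\frac{e_k}{100}.\tag{4.3}
$$

Let $\tau_{-1}=\tau_0$, $B_k=C_k-\bar C$, $\delta_k=\|D_k-\bar D\|_{2,1}$, and

$$
R_k=G-D_kC_k-F_k,\qquad \mathcal E_k=\|F_k\|_1+\tau_k\|R_k\|^2-\|\bar F\|_1 .
$$

We prove the following statements by induction on $k$.

- (a) $B_k$ is supported in $S$, and its columns have norm at most $K_1e_k$.
- (b) $\delta_k\le1/(3K^2)$.
- (c) For some $W_k\in\partial\|\cdot\|_1(F_k)$, the columns of $2\tau_{k-1}R_k-W_k$ have norm at most $\zeta$.
- (d) $\mathcal E_k\le Ne_k$.

*The initial point.* Let $b=\hat c_j-\bar c_j$. By H3 and the minimality of $\hat c_j$,

$$
\frac{\sqrt n}K\|b\|\le\|(D_0-\bar D)\hat c_j\|_1+\|(D_0-\bar D)\bar c_j\|_1\le2\|(D_0-\bar D)\bar c_j\|_1+\delta_0\|b\| .
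$$

For large $\Gamma$ this gives $\sqrt n\|b\|\le4K\|(D_0-\bar D)\bar c_j\|_1$, and so $\|b\|\le4K^2\delta_0<1/2$. Hence $C_0=P_S\hat C$. The matrix $F_0$ minimizes $L_{\tau_0}(C_0,D_0,\cdot)$. Therefore (c) holds with $W_0=2\tau_0R_0$, and comparison with $F=G-D_0C_0$ gives

$$
\mathcal E_0\le\|D_0C_0-\bar X\|_1\le(1+4K)\|(D_0-\bar D)\bar C\|_1\le5K^2N\delta_0 .
$$

Thus (a)–(d) hold at $k=0$ if $\Gamma$ is large.

Now assume (a)–(d) at $k$. We write $e,\tau,\delta$ for $e_k,\tau_k,\delta_k$, and $b_j,r_j,w_j,f_j$ for the columns of $B_k,R_k,W_k,F_k$. Since $\|W_k\|_\infty\le1$ and $\tau\le\frac32\tau_{k-1}$, (c) gives

$$
\|r_j\|\le\frac{\sqrt n}\tau,\qquad \|r_j\|_1\le\frac e{100},\qquad \tau\|r_j\|^2\le\frac e{100}.\tag{4.4}
$$

With (d) we get $\|G-D_kC_k\|_1-\|\bar F\|_1\le2Ne$. Lemma 4.1 then yields

$$
\delta\le4Ke.\tag{4.5}
$$

*The support.* Put $Y=D_k^{\mathrm T}R_k$ and $\chi=\tau/(\tau+\alpha_k)\in[1/2,1]$. The first step of (2.2) thresholds $C_k+\chi Y$, at a level that lies in $[\sqrt n/\tau,1/\sqrt5]$ by (4.1). Outside $S$ the entries have modulus at most $\sqrt n/\tau$. On $S$ they have modulus at least $1-K_1e_0-\sqrt n/\tau\ge1/2$. Hence

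$$
C_{k+1}=C_k+P,\qquad P=\chi P_SY .
$$

*Statement (a).* We have $g_j-D_k\bar c_j=f_j+r_j+D_kb_j$. The subgradient inequality at $f_j$, followed by Lemma 4.1, (4.4) and (4.5), gives

$$
\begin{aligned}
\langle w_j,D_kb_j\rangle&\le\|g_j-D_k\bar c_j\|_1-\|g_j-D_k(\bar c_j+b_j)\|_1+2\|r_j\|_1\\
&\le\sqrt n\Big(9K^2e-\frac{\|b_j\|}{2K}\Big).
\end{aligned}
$$

Suppose that $\|b_j\|\ge K_1e/2$, and take $\zeta\le1/(8K)$. Then (c) gives $\langle y_j,b_j\rangle\le-\|b_j\|/(8K\tau)$. Since $n/\tau\le e/100$,

$$
\|b_j+p_j\|^2\le\|b_j\|^2-\frac{\|b_j\|}{8K\tau}+\frac n{\tau^2}\le\|b_j\|^2-\frac{\|b_j\|}{16K\tau}.
$$

So $\|b_j+p_j\|\le K_1e-1/(32K\tau)\le K_1e_{k+1}$, provided that $\nu\le1/(32KK_1)$. If instead $\|b_j\|<K_1e/2$, then $\|b_j+p_j\|\le K_1e/2+e/100\le K_1e_{k+1}$.

This proves (a) at $k+1$. For small $e_0$ it follows that $C_k$ and $C_{k+1}$ have singular values in $[\sqrt N/(2K),2K\sqrt N]$ and columns of norm at most $2K\sqrt n$.

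*Statements (b) and (c).* Define the intermediate residuals

$$
Y'=Y-P=D_k^{\mathrm T}(G-F_k)-C_{k+1},\qquad R'=G-F_k-D_{k+1}C_{k+1}.
$$

We have

$$
\|Y\|^2-\|Y'\|^2=(2/\chi-1)\|P\|^2\ge\|P\|^2.\tag{4.6}
$$

The minimality of $D_{k+1}$ gives $\|R'\|\le\|Y'\|\le\sqrt{nN}/\tau$. Since $(D_{k+1}-D_k)C_{k+1}=D_kY'-R'$, we obtain $\|D_{k+1}-D_k\|\le4K\sqrt n/\tau$. Hence $\delta_{k+1}\le4Ke+4Kn/\tau\le5Ke_0$, which proves (b).

The same identity and $\|y'_j\|\le\|y_j\|$ give $\|r_j'\|\le9K^2n/\tau$. The optimality condition for $F_{k+1}$ says that

$$
W_{k+1}:=2(\tau+\gamma_k)R_{k+1}-2\gamma_kR'\in\partial\|\cdot\|_1(F_{k+1}).
$$

Therefore

$$
2\tau R_{k+1}-W_{k+1}=\frac{\gamma_k}{\tau+\gamma_k}(2\tau R'-W_{k+1}).
$$

Its columns have norm at most $19K^2n\mu/\tau\le19K^2/\Gamma\le\zeta$. This proves (c).

*Statement (d).* By (c) at $k+1$, we have $\|R_{k+1}\|^2\le nN/\tau_{k+1}^2$. So (4.3) gives $(\tau_{k+1}-\tau)\|R_{k+1}\|^2\le N\nu/\tau$. The update of $F$ does not increase $L_\tau$, and thus

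$$
\mathcal E_{k+1}\le\mathcal E_k-\tau\big(\|Y\|^2-\|R'\|^2\big)+N\nu/\tau .\tag{4.7}
$$

If $\mathcal E_k\le Ne/2$, then (4.3) and (4.7) prove (d). We may therefore assume $\mathcal E_k>Ne/2$. It suffices to show that

$$
\|Y\|^2-\|R'\|^2\gtrsim N/\tau^2,\tag{4.8}
$$

because for small $\nu$ this gives $\mathcal E_{k+1}\le Ne-N\nu/\tau\le Ne_{k+1}$.

The subgradient inequality between $F_k$ and $\bar F$, together with (4.4), gives

$$
\langle W_k,\bar X-D_kC_k\rangle\ge\mathcal E_k-\tau\|R_k\|^2-\|R_k\|_1\ge0.48\,Ne .
$$

Let $A$ be the skew-symmetric part of $D_k^{\mathrm T}\bar D$, and put $V=D_k(AC_k-B_k)$. Then $\|A\|\lesssim e$ and $\|AC_k\|+\|B_k\|\lesssim\sqrt Ne$. Moreover,

$$
V-(\bar X-D_kC_k)=\big(D_kA-(\bar D-D_k)\big)\bar C+D_kAB_k .
$$

By Lemma 4.1 and (2.1), the $\ell_1$ norm of this matrix is at most $KN\delta^2/2+2\delta NK_1e\lesssim Ne^2$. Replacing $W_k$ by $2\tau_{k-1}R_k$ changes $\langle W_k,V\rangle$ by at most $\zeta\sqrt N\|V\|\lesssim\zeta Ne$. For small $e_0$ and $\zeta$ we conclude that

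$$
\frac{Ne}{5\tau}\le\langle Y,AC_k-B_k\rangle=\langle Y',AC_{k+1}\rangle-\langle Y',AP\rangle+\langle P,AC_k-B_k/\chi\rangle .
$$

The last two terms have modulus $\lesssim\sqrt Ne\|P\|$. So either $\|P\|\gtrsim\sqrt N/\tau$, or $\langle Y',AC_{k+1}\rangle\ge Ne/(10\tau)$. In the first case, (4.8) follows from (4.6).

In the second case, compare $D_{k+1}$ with $D_k\exp(tA)$ in the sub-problem for $D$, where $t>0$. We have $\|\exp(tA)-I\|\le t\|A\|$ and $\|\exp(tA)-I-tA\|\le t^2\|A\|^2/2$. Hence

$$
\begin{aligned}
\|Y'\|^2-\|R'\|^2&\ge2t\langle Y',AC_{k+1}\rangle-t^2\|A\|^2\Big(\|Y'\|\|C_{k+1}\|_2+\|C_{k+1}\|_2^2+\frac{\beta_k}\tau\Big)\\
&\ge\frac{tNe}{5\tau}-K_2t^2Ne^2,
\end{aligned}
$$

where $K_2$ depends only on $K$. The choice $t=1/(10K_2e\tau)$ proves (4.8) and completes the induction.

Statement (a), (4.4) and (4.5) show that $C_k$ has support $S$ and that $\operatorname{err}(Z_k)\lesssim e_k$. This is (4.2) for large $\Gamma$.

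*Constant penalty.* Let $H$ be $L_\tau$ with $\lambda\|C\|_0$ replaced by the indicator of $\{C=P_SC\}$. The three updates are also proximal block minimizations of $H$. By (4.6) and strong convexity, the updates of $C$ and $F$ decrease $H$ by at least $\tau$ times their squared lengths.

The update of $D$ is $\operatorname{polar}(J)$, where

$$
J=D_k\big(\tau C_{k+1}C_{k+1}^{\mathrm T}+\beta_kI+\tau Y'C_{k+1}^{\mathrm T}\big).
$$

For large $\Gamma$, the least singular value of $J$ satisfies $\sigma_{\min}(J)\ge\tau N/(8K^2)$. This update decreases $H$ by at least $2\langle J,D_{k+1}-D_k\rangle\ge\sigma_{\min}(J)\|D_{k+1}-D_k\|^2$. So the first inequality in (2.3) holds.

The second follows from the three optimality conditions, as in [8, Lemma 4.2]. Indeed, the iterates and the proximal parameters are bounded, and the quadratic term has a locally Lipschitz gradient. Thus $Z_k$ converges to a stationary point of $H$. By (a), its coefficient matrix has support exactly $S$, so $\partial H=\partial L_\tau$ there. $\square$

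We now verify H1–H3 under M1–M3. First we fix

$$
\ell=2\cdot10^4\kappa^{-5/2},\qquad \eta=\frac\kappa{100\ell}.
$$

Next we choose $\theta_1\in(0,1/2)$ so small that

$$
\frac2\kappa\sqrt{2\theta_1+4\theta_1\log(5\mathrm e/\theta_1)}\le\frac\varepsilon{16},
$$

and we set

$$
\rho=2+\theta_1^{-1/2},\qquad \theta_0=\min\Big\{\frac{\eta^2}2,\ \frac{\varepsilon^2\kappa^2}{32\rho^2}\Big\}.\tag{4.9}
$$

These numbers depend only on $\varepsilon$ and $\kappa$.

Let $0<\theta\le\theta_0$ and $\sigma^2=N\,\mathbb E\bar C_{11}^2\in[\theta N,M^2N]$. From here on, implied constants depend only on $\varepsilon,\kappa,\theta,M$. In Lemmas 4.2–4.4, the numbers $n$, $N/n$ and $n/\log N$ are larger than such a constant. "With high probability" means with probability at least $1-\Gamma'\exp(-n/\Gamma')$ for such a constant $\Gamma'$.

**Lemma 4.2.** *There is a constant $t_0$ such that, with high probability,*

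1. *$|S_j|\le2\theta n$ for all $j$;*
2. *$\|\bar C\bar C^{\mathrm T}-\sigma^2I\|_2\le\eta\sigma^2$;*
3. *$\|P_S(E\bar C)\|\le\eta\sigma\|E\|$ for all $E\in\mathbb R^{n\times n}$ with zero diagonal;*
4. *$\|\mathcal T_{t_0}(\bar C^{\mathrm T}y)\|\le\eta\sigma$ whenever $\|y\|\le1$.*

*In particular, H1 holds with $K\lesssim1$.*

*Proof.* Part 1 is the Chernoff bound, with failure probability at most $N\exp(-\theta n/3)$. Part 2 is (A.1) with $u=\sqrt n$.

For Part 3, fix $i$. Let $x_j\in\mathbb R^{n-1}$ be $\bar c_j$ without its $i$th entry if $i\in S_j$, and zero otherwise. These vectors are independent, centered and sub-Gaussian, with covariance $(\theta\sigma^2/N)I$. By (A.1), $\|\sum_jx_jx_j^{\mathrm T}\|_2\le2\theta\sigma^2\le\eta^2\sigma^2$ for all $i$, with high probability. Apply this bound to the $i$th row of $E$ and sum over $i$.

For Part 4, let $\omega\in(0,1)$. There are at most $(\mathrm e/\omega)^{\omega N}$ sets $J$ of at most $\omega N$ columns. Apply (A.1) to each submatrix $\bar C_J$, with $u^2=n+\omega N\log(\mathrm e/\omega)$. If $\omega$ is a small constant and $N/n$ is large, then with high probability $\|\bar C_J\|_2\le\eta\sigma$ for all such $J$. Take $t_0^2=2M^2/\omega$. By Part 2, at most $\omega N$ entries of $\bar C^{\mathrm T}y$ exceed $t_0$ in modulus, and Part 4 follows. $\square$

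Fix $\bar C$ with these properties, and define

$$
\mathcal V=\{\bar D(A\bar C+B):A^{\mathrm T}=-A,\ B=P_SB\}.
$$

Since $2\theta\le\kappa^2/4$, M1 gives

$$
\|\bar Db\|_1\ge\frac\kappa2\sqrt n\,\|b\|\qquad\text{if $b$ is supported in some } S_j .\tag{4.10}
$$

**Lemma 4.3.** *Every $V=\bar D(A\bar C+B)\in\mathcal V$ satisfies*

$$
\|V\|_1\gtrsim N\|\bar DA\|_{2,1}+\sqrt n\sum_j\|b_j\| .
$$

*Proof.* Let $U=\bar DA$. We construct a matrix with bounded entries that correlates with $U\bar C$ but hardly with $\bar DB$.

Let $Y_0$ be obtained by normalizing the non-zero rows of $U$. Then $\langle Y_0,U\rangle=\|U\|_{2,1}$ and $\|Y_0\|^2\le n$. Let $\Lambda$ be the diagonal part of $\bar D^{\mathrm T}Y_0$, and put $Q=\bar D\Lambda\bar D^{\mathrm T}$. The set $J$ of rows of $Q$ with norm above $\ell$ has at most $n/\ell^2$ elements. Let $Q'$ be $Q$ with the rows and columns in $J$ set to zero. By the Cauchy–Schwarz inequality and M1,

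$$
\|Q-Q'\|^2\le2\sum_i\Lambda_{ii}^2\sum_{l\in J}\bar D_{li}^2\le\frac{2n}{\ell\sqrt\kappa}=\frac{\kappa^2n}{10^4}.
$$

Put $Y=Y_0-Q'\bar D$. Its rows have norm at most $2\ell$, and $\|Y\|\le2\sqrt n$. Since $Q'$ is symmetric and $A$ is skew-symmetric, we still have $\langle Y,U\rangle=\|U\|_{2,1}$. The diagonal of $\bar D^{\mathrm T}Y$ equals that of $\bar D^{\mathrm T}(Q-Q')\bar D$. We use $\|\bar C\|_2\le2\sigma$ for this diagonal and Lemma 4.2(3) for the rest, and obtain

$$
\|P_S(\bar D^{\mathrm T}Y\bar C)\|\le0.04\,\kappa\sigma\sqrt n .
$$

Now let $W=Y\bar C-\mathcal T_{2\ell t_0}(Y\bar C)$, so that $\|W\|_\infty\le2\ell t_0$. By Lemma 4.2(4), the rows of $W-Y\bar C$ have norm at most $2\ell\eta\sigma=0.02\,\kappa\sigma$. Using Lemma 4.2(2) row by row, we find

$$
\langle W,U\bar C\rangle\ge(1-6\ell\eta)\sigma^2\|U\|_{2,1}\ge0.94\,\sigma^2\|U\|_{2,1},\qquad \|P_S(\bar D^{\mathrm T}W)\|\le0.06\,\kappa\sigma\sqrt n .
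$$

Put $s_j=2\|P_{S_j}\bar D^{\mathrm T}w_j\|/(\kappa\sqrt n)$. Then $s_j\le4\ell t_0/\kappa$ and $\sum_js_j^2\le(0.12\,\sigma)^2$. By (4.10),

$$
|\langle w_j,\bar Db_j\rangle|\le s_j\|\bar Db_j\|_1\le s_j\|v_j\|_1+s_j\|U\bar c_j\|_1 .
$$

The Cauchy–Schwarz inequality in each row of $U\bar C$ gives $\sum_js_j\|U\bar c_j\|_1\le0.24\,\sigma^2\|U\|_{2,1}$. Therefore

$$
2\ell t_0\|V\|_1\ge\langle W,V\rangle\ge0.7\,\sigma^2\|U\|_{2,1}-\frac{4\ell t_0}\kappa\|V\|_1 ,
$$

so $N\|U\|_{2,1}\lesssim\|V\|_1$. Finally, by (4.10) and (2.1),

$$
\frac\kappa2\sqrt n\sum_j\|b_j\|\le\|\bar DB\|_1\le\|V\|_1+2\sigma\sqrt N\|U\|_{2,1}\lesssim\|V\|_1 .\qquad\square
$$

**Lemma 4.4.** *With high probability over the labels, H2 and H3 hold with $K\lesssim1$ for all $\bar F$ allowed by M3.*

*Proof.* Let $\phi_{lj}(z)$ be $|z|$, $-z$, $z$ or $-|z|$, according as position $(l,j)$ is clean, up, down or wild. Put $\phi(V)=\sum_{l,j}\phi_{lj}(V_{lj})$. This function is positively homogeneous. For all $V$ and all allowed $\bar F$,

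$$
\|\bar F-V\|_1-\|\bar F\|_1\ge\phi(V),\qquad \mathbb E\phi(V)\ge2\varepsilon\|V\|_1 .
$$

Let $\Sigma$ be an $n\times N$ matrix of independent uniform signs, with columns $\varsigma_j$. Suppose that a bounded set $\mathcal K\ni0$ satisfies, for some $K'\lesssim1$,

$$
\mathbb E\exp\Big(t\sup_{V\in\mathcal K}\langle\Sigma,V\rangle\Big)\le\exp\Big(\frac{\varepsilon t}4+\frac{K't^2}n\Big)\qquad(t\ge0).\tag{4.11}
$$

Symmetrization and the contraction principle (A.2) give

$$
\mathbb E\exp\Big(t\sup_{\mathcal K}(\mathbb E\phi-\phi)\Big)\le\exp\Big(\frac{\varepsilon t}2+\frac{4K't^2}n\Big).
$$

By Markov's inequality, with probability at least $1-\exp(-\varepsilon^2n/(64K'))$,

$$
\phi(V)\ge2\varepsilon\|V\|_1-\varepsilon\qquad\text{for all }V\in\mathcal K.\tag{4.12}
$$

We will apply this to two sets. Let $h=\lceil\theta_1n\rceil$ and

$$
X_1=\frac1{\kappa\sqrt n}\max_j\max_{|J|=h}\|P_J\bar D^{\mathrm T}\varsigma_j\| .
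$$

The unit sphere of $\mathbb R^h$ has a $1/2$-net with at most $5^h$ points. So $X_1$ is bounded by a maximum of at most $N\binom nh5^h$ sub-Gaussian variables with parameter $2/(\kappa\sqrt n)$. We may assume $\log N\le\theta_1n$ and $h\le2\theta_1n$. Then (A.3) and the choice of $\theta_1$ give

$$
\mathbb E\exp(tX_1)\le\exp\Big(\frac{\varepsilon t}{16}+\frac{2t^2}{\kappa^2n}\Big).\tag{4.13}
$$

*Condition H2.* Take $\mathcal K=\{V\in\mathcal V:\|V\|_1\le1\}$. Equip $\mathcal V_j=\operatorname{span}\{\bar d_i:i\in S_j\}$ with the $\ell_1$ norm. By (4.10) and $|S_j|\le h$, the functional $\langle\varsigma_j,\cdot\rangle$ has norm at most $\min\{1,2X_1\}$ on $\mathcal V_j$. The Hahn–Banach theorem provides norm-preserving extensions $\langle z_j,\cdot\rangle$ to $\mathbb R^n$. Choose the one for which $\|z_j\|$ is least.

Then $z_j$ is an odd function of $\varsigma_j$, and $\|z_j\|_\infty\le\min\{1,2X_1\}$. Let $\Sigma'$ have the columns $\varsigma_j-z_j$. They are independent and symmetric, their entries are bounded by $2$, and the $j$th one is orthogonal to $\mathcal V_j$. For $V=\bar D(A\bar C+B)\in\mathcal K$, Lemma 4.3 gives

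$$
\langle\Sigma,V\rangle\le2X_1+\langle\Sigma'\bar C^{\mathrm T},\bar DA\rangle\le2X_1+X_2 .
$$

Here $X_2$ is a constant multiple of $N^{-1}$ times the largest row norm of $\Sigma'\bar C^{\mathrm T}$.

Each row of $\Sigma'$ has independent centered entries, and $\|\bar C\|_2\lesssim\sqrt N$. So $X_2$ is bounded by a maximum of $n5^n$ sub-Gaussian variables with parameter $\lesssim N^{-1/2}$. For large $N/n$, (A.3) gives $\mathbb E\exp(tX_2)\le\exp(\varepsilon t/8+t^2/n)$. With (4.13) and the Cauchy–Schwarz inequality, this proves (4.11). Hence $\phi(V)\ge\varepsilon\|V\|_1$ on $\mathcal V$, and H2 follows from Lemma 4.3.

*Condition H3.* Let $\mathcal K$ consist of the matrices with one column equal to $\bar Db$ and all other columns zero, where

$$
\kappa\sqrt n\big(\|b\|+\|b\|_1/\sqrt h\big)\le1 .
$$

Splitting off the $h$ entries of $\bar D^{\mathrm T}\varsigma_j$ of largest modulus shows that $\sup_{\mathcal K}\langle\Sigma,V\rangle\le X_1$. So (4.11) holds. By (4.12), homogeneity and M1, for all $j$ and $b$,

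$$
\|\bar f_j-\bar Db\|_1-\|\bar f_j\|_1\ge\varepsilon\kappa\sqrt n\,\|b\|-\rho\|b\|_1 .
$$

Lemma 4.2(1) and (4.9) also give

$$
\rho\|\bar c_j+b\|_1-\rho\|\bar c_j\|_1\ge\rho\|b\|_1-2\rho\sqrt{2\theta n}\,\|b\|\ge\rho\|b\|_1-\tfrac12\varepsilon\kappa\sqrt n\,\|b\| .
$$

Adding these two inequalities proves H3. $\square$

This brings us to the main result.

**Theorem 4.2.** *Assume M1–M3 with $0<\theta\le\theta_0$, where $\theta_0$ and $\rho$ are given by (4.9). There is $\Gamma$, depending only on $\varepsilon,\kappa,\theta,M$, with the following property. Let $\Gamma n\le N\le\exp(n/\Gamma)$. With probability at least $1-\Gamma\exp(-n/\Gamma)$, simultaneously for all allowed $\bar F$ and all $\Gamma$-admissible inputs, the iterates of Algorithm 3.1 have coefficient support $S$ and satisfy (4.2). In particular:*

1. *If $\tau_k\equiv\tau$, then $Z_k$ converges to a stationary point $Z_*$ of $L_\tau$, and $\operatorname{err}(Z_*)\le\Gamma n/\tau$. The same bound holds for $Z_k$ once $k\ge\Gamma\tau$.*
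2. *If $\tau_k\to\infty$ and $\sum_k1/\tau_k\ge\Gamma$, then $Z_k\to(\bar C,\bar D,\bar F)$.*
3. *If $\tau_k=\tau_0q^k$ with $q=1+1/(\Gamma\tau_0)$, then $\operatorname{err}(Z_k)\le\Gamma q^{-k}$ for all $k$.*

*Proof.* Lemmas 4.2 and 4.4 verify the conditions of Theorem 4.1, which remains true when $\Gamma$ is enlarged. Parts 1 and 2 follow at once. For Part 3, use $\sum_{i<k}1/\tau_i\ge\Gamma(1-q^{-k})$ and $n\le\tau_0$ in (4.2). $\square$

If $\tau_0$ is of order $n$, Part 3 gives accuracy $\delta$ after $O(n\log(1/\delta))$ iterations.

## 5. Noise Levels and the Initial Frame

Suppose that each entry of $\bar X$ is replaced independently with probability $p$. Condition M3 covers the following cases.

| Replacement value | Requirement | Margin $2\varepsilon$ |
|---|---|---|
| Arbitrary | $p<1/2$ | $1-2p$ |
| $\pm a$, equally likely (salt-and-pepper) | $p<1$, clean entries in $[-a,a]$ | $1-p$ |
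| Uniform on $[-a,a]$ (random-valued) | $p(1+\vartheta)<1$, clean entries in $[-\vartheta a,\vartheta a]$, $\vartheta\le1$ | $1-p(1+\vartheta)$ |

**Proposition 5.1.** *If positions are wild with probability $p\ge1/2$, no method recovers $\bar D$ with probability above $1/2$ on all instances. If $N\le n-2$, the frame is not determined even without noise. Both statements remain true when $\bar C$ and an arbitrarily small neighbourhood of $\bar D$ are known.*

*Proof.* Take a frame that satisfies M1 with room to spare, call it $\bar D$, and let $\bar D'\ne\bar D$ be a nearby frame. Draw each entry of $G$ from $\bar D\bar C$ or from $\bar D'\bar C$ by an independent fair coin. This is an instance with $p=1/2$ for both frames. For larger $p$, declare further positions wild and leave them unchanged.

If $N\le n-2$, there are rotations $Q\ne I$, arbitrarily close to $I$, with $Q\bar D\bar C=\bar D\bar C$. $\square$

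For independent noise of known law, the initial frame can be obtained from fourth cumulants, as in independent component analysis [6].

**Corollary 5.1.** *Assume M1 and M2. Let each entry of $\bar X$ be replaced independently, with probability $p$, by an independent copy of a variable $\xi$ with $|\xi|\le a$, where $a\ge1$. Assume one of the following:*

- *$p<1/2$, and $\varepsilon=1/2-p$;*
- *$p<1$, $\xi=\pm a$ with equal probabilities, $a\ge2M\sqrt{\log(nN)}$, and $\varepsilon=(1-p)/2$.*

*Let $\theta$, $\Gamma$ and $N$ be as in Theorem 4.2. Given $G$, $p$, the law of $\xi$ and $v=\mathbb E\bar C_{11}^2$, one can compute a frame $D_0$ by polynomially many arithmetic operations and one eigendecomposition, with the following property. Except with probability*

$$
\lesssim(a^8n^9/N)^{1/3}+\exp(-n/\Gamma),
$$

*the conclusions of Theorem 4.2 hold for this $D_0$ and all parameters satisfying (4.1), up to a signed permutation of the columns of $\bar D$ and the rows of $\bar C$.*

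*Proof.* In the second case, Hoeffding's inequality gives $\|\bar X\|_\infty\le a$ except with probability $2/(nN)$. On this event the noise is allowed by M3.

Let $x$ be a clean patch and $g$ its observation. Given $x$, the product

$$
\prod_l\frac{g_l^{k_l}-p\,\mathbb E\xi^{k_l}}{1-p},
$$

taken over distinct indices $l$, has mean $\prod_lx_l^{k_l}$. For total degree four its second moment is $\lesssim a^8$. Averaging over the patches gives a symmetric estimate $\hat\Theta$ of $\Theta=\mathbb E\,x^{\otimes4}$, with $\mathbb E\|\hat\Theta-\Theta\|^2\lesssim a^8n^4/N$.

Let $\Omega$ be an independent standard Gaussian $n\times n$ matrix. Contracting two indices of $\Theta$ with $\Omega$ gives

$$
\Theta[\Omega]-v^2\big((\operatorname{tr}\Omega)I+\Omega+\Omega^{\mathrm T}\big)=\kappa_4\sum_i(\bar d_i^{\mathrm T}\Omega\bar d_i)\,\bar d_i\bar d_i^{\mathrm T},
$$

where $\kappa_4=\mathbb E\bar C_{11}^4-3v^2\ge\theta(1-3\theta)>0$. Let $D_0$ be an orthonormal eigenbasis of the left side with $\hat\Theta$ in place of $\Theta$. The perturbation $\Delta=(\hat\Theta-\Theta)[\Omega]$ satisfies $\mathbb E\|\Delta\|^2\lesssim a^8n^4/N$.

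Put $u=(a^8n^9/N)^{1/3}$. The numbers $\bar d_i^{\mathrm T}\Omega\bar d_i$ are independent standard Gaussians. So all gaps between the unperturbed eigenvalues are at least $s=\kappa_4u/n^2$, except with probability $u$. By Markov's inequality, $\|\Delta\|\le s/(3\Gamma\sqrt n)$ except with probability $\lesssim u$.

On these events, order both sets of eigenvalues, and let $d_i$ be the $i$th column of $D_0$. Its eigenvalue is at distance at least $s/2$ from all unperturbed eigenvalues but the $i$th. The eigenvalue equation then bounds the sine of its angle to the corresponding column of $\bar D$ by $2\|\Delta d_i\|/s$. Hence, for a signed permutation $\Pi$,

$$
\|D_0-\bar D\Pi\|\le\sqrt8\,\|\Delta\|/s\le1/(\Gamma\sqrt n).
$$

Conditions H1–H3 are invariant under $\Pi$. Theorem 4.2 holds for all admissible inputs at once, so the dependence of $D_0$ on the data causes no difficulty. $\square$

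## 6. Conclusion

For random sparse patches in a delocalized frame, and from a close initial point, the stationary point found by the iteration of Chen and Wu is the ground truth up to $O(n/\tau)$. A slowly increasing penalty removes this error at a linear rate. The result needs only a linear number of patches, and it holds up to the optimal noise rate for impulses of any size. We have not treated overlapping patches, for which Theorem 4.1 remains valid but H1–H3 would need another proof. It is also open whether an admissible initial frame can be computed efficiently from $O(n)$ patches, or under adversarial noise values.

## A. Probabilistic Tools

**Singular values** [19, Theorem 4.6.1]. Let $X\in\mathbb R^{d\times r}$ have independent, centered, isotropic columns of sub-Gaussian norm at most $\psi$. With probability at least $1-2\exp(-u^2)$, every unit vector $y$ satisfies

$$
\big|\|X^{\mathrm T}y\|-\sqrt r\big|\le c\,\psi^2(\sqrt d+u),\tag{A.1}
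$$

where $c$ is an absolute constant.

**Contraction** [3, Theorem 11.6]. Let $\mathcal K\subset\mathbb R^d$ be bounded and contain $0$. Let the $\phi_i$ be 1-Lipschitz with $\phi_i(0)=0$, and let the $\varsigma_i$ be independent uniform signs. For $t\ge0$,

$$
\mathbb E\exp\Big(t\sup_{v\in\mathcal K}\sum_i\varsigma_i\phi_i(v_i)\Big)\le\mathbb E\exp\Big(t\sup_{v\in\mathcal K}\sum_i\varsigma_iv_i\Big).\tag{A.2}
$$

**Maxima.** Let $\Xi_1,\dots,\Xi_r$ be sub-Gaussian with parameter $s$, meaning that $\mathbb E\exp(t\Xi_i)\le\exp(s^2t^2/2)$. For $t\ge0$,

$$
\mathbb E\exp\big(t\max_i\Xi_i\big)\le\exp\big(ts\sqrt{2\log r}+s^2t^2/2\big).\tag{A.3}
$$

Indeed, Jensen's inequality bounds the left side by $\big(r\exp(s^2u^2/2)\big)^{t/u}$ for every $u\ge t$, and we take $u=t+\sqrt{2\log r}/s$.

**Most frames satisfy M1.** Let $\bar D$ be uniform on $\mathcal O$, let $\kappa\le1/16$, and put $h=\lceil\kappa n\rceil$. Suppose that a unit vector $b$ violates the first part of M1. Then $b$ and $\bar Db$ are each within $\sqrt\kappa$ of their restrictions to their $h$ largest entries. So some $h\times h$ submatrix of $\bar D$ has spectral norm at least $1/2$.

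For fixed unit vectors $x,y$ we have $\mathbb P(\langle x,\bar Dy\rangle\ge1/4)\le\exp(-n/32)$. A union bound over $1/4$-nets shows that such a submatrix exists with probability at most $\binom nh^29^{2h}\exp(-n/32)$. This tends to zero for a small absolute $\kappa$.

Finally, each column of $\bar D$ is a normalized Gaussian vector. Fourth-moment bounds for averages give $n\sum_l\bar D_{li}^4\le4$ except with probability $O(n^{-2})$. A union bound over $i$ proves the second part of M1.
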